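\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,enumerate,booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The three worst-case convergence rates of the alternating direction method of multipliers with one prescribed block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact convergence rates for the alternating direction method of multipliers (ADMM) are known for classes of functions, and they are attained by functions built for the purpose. We ask for the worst-case rate when the first function is prescribed and only the rest of the problem may vary. There are exactly three possibilities. The normalized residual after $N$ iterations decays linearly, or it is asymptotically equal to $1/N$, or it coincides for every $N\geq2$ with the bound for general firmly nonexpansive iterations, which is asymptotically $1/\sqrt{eN}$. Which case occurs does not depend on the step length. The last case is avoided if and only if every pair of points satisfies either the strong convexity inequality or the smoothness inequality, where the choice may depend on the pair. We determine the best constant in the $O(1/N)$ bound up to absolute factors. We also give a classification for the dual objective value, where strong convexity turns out to be necessary for any finite bound.
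\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R\cup\{\infty\}$ and $g:\R^m\to\R\cup\{\infty\}$ be closed proper convex functions, and let $A\in\R^{r\times n}$, $B\in\R^{r\times m}$ and $b\in\R^r$. This paper concerns the problem
\begin{equation}\label{P}
\min_{x,z}\ f(x)+g(z)\qquad\text{s.t.}\quad Ax+Bz=b,
\end{equation}
and its solution by the alternating direction method of multipliers (ADMM) \cite{GM,GlM}, which is recalled in Algorithm \ref{ADMM}. See \cite{Boyd} for applications, and \cite{EB} for the relation to the Douglas--Rachford and proximal point methods.

\begin{algorithm}[h]
\caption{ADMM}\label{ADMM}
Given a step length $t>0$ and starting points $z^0,\lambda^0$, compute for $k=1,2,\dots$
\begin{enumerate}
\item $x^k\in\argmin_x f(x)+\ip{\lambda^{k-1}}{Ax}+\tfrac t2\|Ax+Bz^{k-1}-b\|^2$,
\item $z^k\in\argmin_z g(z)+\ip{\lambda^{k-1}}{Bz}+\tfrac t2\|Ax^k+Bz-b\|^2$,
\item $\lambda^k=\lambda^{k-1}+t(Ax^k+Bz^k-b)$.
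\end{enumerate}
\end{algorithm}

We suppose that the subproblems have solutions and that the Lagrangian of \eqref{P} has a saddle point $(x^\star,z^\star,\lambda^\star)$. We write $\|z\|_B=\|Bz\|$ and
\[
D(\lambda)=\inf_{x,z}f(x)+g(z)+\ip{\lambda}{Ax+Bz-b},\qquad
V^0=\|\lambda^0-\lambda^\star\|^2+t^2\|z^0-z^\star\|_B^2 .
\]
Progress will be measured in two ways:
\begin{itemize}
\item by the primal and dual residuals, $\|Ax^N+Bz^N-b\|$ and $\|z^N-z^{N-1}\|_B$;
\item by the dual objective value, $D(\lambda^\star)-D(\lambda^N)$.
\end{itemize}
Our starting point is the following result of Zamani, Abbaszadehpeivasti and de Klerk.

\begin{theorem}[{\cite[Theorems 3--5]{ZAK}}]\label{T:ZAK}
Suppose that $f-\frac c2\|\cdot\|_A^2$ is convex, $0<t\le c$ and $N\ge4$. Then
\[
D(\lambda^\star)-D(\lambda^N)\le\frac{V^0}{4Nt},\qquad
\|Ax^N+Bz^N-b\|\le\frac{\sqrt{V^0}}{Nt},\qquad
\|z^N-z^{N-1}\|_B\le\frac{\sqrt{V^0}}{(N-1)t}.
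\]
\end{theorem}

In \cite{ZAK} each of these bounds is shown to be attained by a particular piecewise quadratic $f$. Earlier, Davis and Yin \cite[Theorem 3.3]{DY2} obtained an $o(1/N)$ residual for the Douglas--Rachford method when one function is $L$-smooth and the step is below about $1.247/L$; they left longer steps open. Liu and Hu \cite{LH} recently proved the exact objective bound in that setting for $N\ge2$ and steps up to $15/(7L)$. If one function is both smooth and strongly convex, the convergence is linear for every partner; see \cite{GB} and \cite[Section 5]{ZAK}. With convexity alone, the residual can be of order $1/\sqrt N$ \cite{DY1}. The exact bound is then governed by
\[
\omega_M=\sqrt{\frac{(M-1)^{M-1}}{M^M}}\sim\frac1{\sqrt{eM}}\qquad(0^0=1),
\]
and it is attained by two lines in the plane \cite{Lieder,GY,AZ}.

These are all statements about classes of functions. They do not say which rate belongs to a given $f$, whether other rates occur, or whether the hypotheses are needed. Since Theorem \ref{T:ZAK} restricts $f$ and leaves $g$ free, it is natural to \emph{prescribe} $f$, $A$ and $t$, and to ask for
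\begin{equation}\label{RG}
R_N=\sup\frac{t\left(\|Ax^N+Bz^N-b\|^2+\|z^N-z^{N-1}\|_B^2\right)^{1/2}}{\sqrt{V^0}},\qquad
\Gamma_N=\sup\frac{t\left(D(\lambda^\star)-D(\lambda^N)\right)}{V^0}.
\end{equation}
The suprema run over all $m,g,B,b$, all saddle points, and all runs of Algorithm \ref{ADMM} with $V^0>0$. They give the best guarantees available when one loss or regularizer is to be combined with arbitrary second blocks.

We answer this question for every $f$. The answer depends on the function $h$ obtained by closing $p\mapsto\inf\{f(x):Ax=p\}$, so that $h=f$ when $A=I$. We call $h$ \emph{pairwise regular} if, for some $c,L>0$,
\begin{equation}\label{PR}
\ip{u-u'}{p-p'}\ \ge\ \min\left\{c\|p-p'\|^2,\ \tfrac1L\|u-u'\|^2\right\}
\qquad\forall\,u\in\partial h(p),\ u'\in\partial h(p').
\end{equation}
The first entry of the minimum alone expresses strong convexity, and the second alone expresses smoothness. Table \ref{Tab} lists the results, which hold for every $t>0$.

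\begin{table}[h]
\centering
\caption{Worst-case rates for a prescribed first block. In the examples $A=I$ and $r\ge2$.}\label{Tab}
\begin{tabular}{llll}
\toprule
The function $h$ is & $R_N$ & $\Gamma_N$ & Example\\
\midrule
strongly convex and smooth & $\Theta(\rho^N)$, $\rho<1$ & $O(\rho^{2N})$ & $\|x\|^2$\\
strongly convex, not smooth & $\sim 1/N$ & $\sim 1/(4N)$ & $\|x\|^2+\|x\|_1$\\
pairwise regular, not strongly convex & $\sim1/N$ & $=\infty$ & $\|x\|^3$\\
not pairwise regular & $=\omega_{N-1}$ & $=\infty$ & $\|x\|_3^3$, \ $\|x\|_1$\\
\bottomrule
\end{tabular}
\end{table}

Thus no intermediate rate occurs, and in the sublinear cases even the leading constant is the same for all functions in a row. The upper bounds on $R_N$ in the first and last rows are known. The main work is to prove the rate $1/N$, with constant one, under \eqref{PR}. Along a single run such a function may look smooth at some iterations and strongly convex at others, and neither the primal nor the dual potential function is then sufficient by itself.

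\subsubsection*{Outline of the paper}
Section \ref{S:pep} provides the inequalities behind the upper bounds and a linearization lemma for the lower bounds. Section \ref{S:rate} treats the sublinear rates of the residual. Section \ref{S:lin} adds the linear case, states the classification (Theorem \ref{T:main}) and places some common functions in it. Section \ref{S:dual} deals with the dual objective value.

\subsubsection*{Terminology and notation}
We use standard convex analysis \cite{Rock}. The conjugate of $f$ is $f^*$, and $\iota_C$ is the indicator function of a set $C$. ``Strongly convex'' and ``smooth'' mean $c$-strongly convex and $L$-smooth for some $c,L>0$.

We assume throughout that $f(x)+\frac t2\|Ax-y\|^2$ has a minimizer for every $y\in\R^r$, so that step 1 is well defined for all data. This holds, for instance, when $A$ has full column rank. Put
\[
h=(f^*\circ A^T)^*,\qquad P=\prox_{h/t}.
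\]
Then
\begin{equation}\label{graph}
u\in\partial h(p)\iff p=Ax\ \text{ and }\ A^Tu\in\partial f(x)\ \text{ for some }x .
\end{equation}
Indeed, $A^Tu\in\partial f(x)$ gives $Ax\in\partial h^*(u)$. Consequently, a minimizer $x$ of $f(x)+\frac t2\|Ax-y\|^2$ satisfies $Ax=P(y)$, and the choice $y=p+u/t$ proves the other implication. It follows that the assumption above does not depend on $t$, and that
\[
Ax^k=P\left(b-Bz^{k-1}-\lambda^{k-1}/t\right).
\]
By \eqref{graph}, $h$ is $c$-strongly convex under the hypothesis of Theorem \ref{T:ZAK}. It is smooth if $f$ is smooth and $A$ has full row rank.

\begin{definition}
Let $\kappa\in[0,\infty]$ be the least constant such that
\[
\min\left\{\|p-p'\|^2,\|u-u'\|^2\right\}\le\kappa\ip{u-u'}{p-p'}
\]
for all $(p,u)$, $(p',u')$ in the graph of $\partial(h/t)$. We set $\kappa=\infty$ if no finite constant works.
\end{definition}

The function $h$ is pairwise regular if and only if $\kappa<\infty$, and \eqref{PR} gives $\kappa\le\max\{t/c,L/t\}$.

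The map $P$ is the gradient of a convex function and is nonexpansive. Hence it is differentiable almost everywhere, and its Jacobians are symmetric with eigenvalues in $[0,1]$. Let $\mathcal J$ be the closure of the set of these Jacobians, and put
\[
\alpha=\min_{J\in\mathcal J}\lambda_{\min}(J),\qquad
\beta=\max_{J\in\mathcal J}\lambda_{\max}(J),\qquad
\sigma=1-\max_{J\in\mathcal J}\left(\lambda_{\max}(J)-\lambda_{\min}(J)\right).
\]
The graph of $\partial(h/t)$ consists of the points $(P(y),y-P(y))$. By the mean value theorem for Lipschitz maps \cite[Proposition 2.6.5]{Clarke}, any two of its points satisfy
\begin{equation}\label{MV}
p-p'=\bar Jd,\qquad u-u'=(I-\bar J)d\qquad\text{for some }\bar J\in\conv\mathcal J,\ d\in\R^r.
\end{equation}

\begin{lemma}\label{L:J}
\begin{enumerate}[i)]
\item $h$ is $c$-strongly convex if and only if $\beta\le t/(t+c)$, and $h$ is $L$-smooth if and only if $\alpha\ge t/(t+L)$.
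\item $h$ is pairwise regular if and only if $\sigma>0$. In that case $1+\kappa\le2/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\alpha\le\bar\beta$ be the extreme eigenvalues of the matrix $\bar J$ in \eqref{MV}. Expanding $d$ in eigenvectors gives
\[
(1-\bar\beta)\|p-p'\|^2\le\bar\beta\ip{u-u'}{p-p'},\qquad
\bar\alpha\|u-u'\|^2\le(1-\bar\alpha)\ip{u-u'}{p-p'}.
\]
Since $\bar\alpha\ge\alpha$ and $\bar\beta\le\beta$, this proves the ``if'' parts of i). The function $\lambda_{\max}-\lambda_{\min}$ is convex, so $\bar\alpha+(1-\bar\beta)\ge\sigma$. One of these two terms is at least $\sigma/2$, and therefore $\kappa\le2/\sigma-1$ when $\sigma>0$.

Conversely, a continuous homogeneous inequality satisfied by all differences $(p-p',u-u')$ passes to derivatives and to their limits. It therefore holds for $(Jd,(I-J)d)$ whenever $J\in\mathcal J$. Taking for $d$ an eigenvector proves the ``only if'' parts of i). If $\sigma=0$, some $J\in\mathcal J$ has orthonormal eigenvectors $\xi_1,\xi_2$ with eigenvalues $1$ and $0$. For $d=\xi_1+\xi_2$, a finite $\kappa$ would give $1\le\kappa\ip{\xi_1}{\xi_2}=0$.
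\end{proof}

\section{Performance estimation with a prescribed block}\label{S:pep}

In performance estimation \cite{DT,THG,ZAK} the functions are decision variables, and they are eliminated through interpolation conditions. This is not possible in \eqref{RG}, where $f$ is fixed. We bound \eqref{RG} from above by inequalities that involve $h$ only through $\kappa$, and from below by linearizing $P$.

Consider a run of Algorithm \ref{ADMM}. Replace $f$ by $\frac1t\left(f(x^\star+\cdot)-f(x^\star)+\ip{\lambda^\star}{A\,\cdot}\right)$, treat $g$ in the same way, and replace $\lambda$ by $(\lambda-\lambda^\star)/t$. The quotients in \eqref{RG} are unchanged. The new $\partial h$ is a translate of the old $\partial(h/t)$, so $\kappa$ and $\mathcal J$ are unchanged too. For the upper bounds we may therefore assume that
\[
t=1,\qquad b=0,\qquad (x^\star,z^\star,\lambda^\star)=0,\qquad f(0)=g(0)=0.
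\]
Define
\begin{gather*}
p_k=Ax^{k+1},\quad q_k=-Bz^k,\quad v_k=\lambda^k,\quad u_k=q_k-v_k-p_k,\quad
w_k=q_k+v_k,\quad s_k=w_k-w_{k+1},\\
\psi_k=f(x^{k+1})+g(z^k),\qquad \psi_k'=h^*(u_k)+g^*(-B^Tv_k).
\end{gather*}
The optimality conditions of steps 1 and 2 are $A^Tu_k\in\partial f(x^{k+1})$ for $k\ge0$, and $-B^Tv_k\in\partial g(z^k)$ for $k\ge1$. Step 3 gives
\begin{equation}\label{rel}
w_{k+1}=p_k+v_k=q_k-u_k,\qquad s_k=q_k-p_k=u_k+v_k .
\end{equation}
We add an index $\star$, with $\star+1=\star$, at which all these quantities vanish. The same relations hold there. Finally, let
\[
\delta_{ij}=\|w_i-w_j\|^2-\|w_{i+1}-w_{j+1}\|^2,\qquad
\delta_k=\delta_{k\star},\qquad
\eta_k=\delta_{k,k+1}=\|s_k\|^2-\|s_{k+1}\|^2 .
\]

\begin{lemma}\label{L:ineq}
We have $\|w_1\|^2\le V^0$. For all $i,j\in\{1,2,\dots\}\cup\{\star\}$,
\begin{gather}
0\le2\ip{q_i-q_j}{v_i-v_j}\le 2\ip{s_i-s_j}{w_{i+1}-w_{j+1}}=\delta_{ij}-\|s_i-s_j\|^2,\label{mon}\\
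\psi_i-\psi_j\ge\ip{s_j}{w_{i+1}-w_{j+1}}+\ip{s_i}{v_j}-\ip{s_j}{v_i},\label{cyc}\\
\psi_i'-\psi_j'\ge\ip{s_j}{w_{i+1}-w_{j+1}}+\ip{s_i}{q_j}-\ip{s_j}{q_i}.\label{cyc'}
\end{gather}
If $\kappa<\infty$, then with $K=1+\kappa$ we also have
\begin{equation}\label{K}
\min\left\{\|q_i-q_j\|^2,\|v_i-v_j\|^2\right\}\le K\delta_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
We have $2w_1=(q_0+v_0)+(p_0-u_0)$. Since $\ip{p_0}{u_0}\ge0$, we get $\|p_0-u_0\|\le\|p_0+u_0\|=\|q_0-v_0\|$. Hence $\|w_1\|^2\le\frac12\|q_0+v_0\|^2+\frac12\|q_0-v_0\|^2=V^0$.

Write $\Delta$ for the difference between the indices $i$ and $j$, and $\Delta w^+=w_{i+1}-w_{j+1}$. By \eqref{rel},
\begin{equation}\label{diss}
\delta_{ij}-\|\Delta s\|^2=2\ip{\Delta s}{\Delta w^+}=2\ip{\Delta p}{\Delta u}+2\ip{\Delta q}{\Delta v}.
\end{equation}
The last two terms are nonnegative by monotonicity, which proves \eqref{mon}.

The subgradient inequalities give
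\[
\Delta\psi\ge\ip{u_j}{\Delta p}+\ip{v_j}{\Delta q},\qquad
\Delta\psi'\ge\ip{p_j}{\Delta u}+\ip{q_j}{\Delta v}.
\]
In the first, substitute $\Delta p=\Delta w^+-\Delta v$ and $\Delta q=\Delta w^++\Delta u$, and then $u=s-v$. This gives \eqref{cyc}. In the second, substitute $\Delta u=\Delta q-\Delta w^+$ and $\Delta v=\Delta w^+-\Delta p$, and then $p=q-s$. This gives \eqref{cyc'}.

Finally, $\Delta q=\Delta s+\Delta p$ and $\Delta v=\Delta s-\Delta u$. By the Cauchy--Schwarz inequality and \eqref{diss},
\[
\min\{\|\Delta q\|,\|\Delta v\|\}\le\|\Delta s\|+\sqrt{\kappa\ip{\Delta p}{\Delta u}}\le\sqrt{(1+\kappa)\delta_{ij}}.\qedhere
\]
\end{proof}

The inequalities \eqref{mon}--\eqref{K} are homogeneous, and they are invariant under exchanging $(v,\psi)$ with $(q,\psi')$. Taking the index pairs $(k,\star)$, $(\star,k)$ and $(k,k+1)$, we see that $\|w_k\|$ and $\|s_k\|$ are nonincreasing for $k\geq1$, and that
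\begin{equation}\label{facts}
\begin{gathered}
\|s_k\|^2\le\delta_k\le2\|s_k\|\|w_k\|,\qquad \|s_k-s_{k+1}\|^2\le\eta_k,\qquad
0\le\psi_k,\psi_k'\le\ip{s_k}{w_{k+1}}\le\tfrac12\delta_k,\\
\tfrac12\|w_k\|^2\le\|q_k\|^2+\|v_k\|^2\le\|w_k\|^2,\qquad
\|q_k-q_{k+1}\|^2+\|v_k-v_{k+1}\|^2\le\|s_k\|^2 .
\end{gathered}
\end{equation}
The primal and dual residuals at iteration $N$ are $\|v_N-v_{N-1}\|$ and $\|q_N-q_{N-1}\|$. So the first quotient in \eqref{RG} is at most $\|s_{N-1}\|/\|w_1\|$ for $N\ge2$, and it is zero if $w_1=0$.

The next lemma shows that any prescribed $f$ can imitate the linear maps in $\mathcal J$.

\begin{lemma}\label{L:loc}
Let $J\in\mathcal J$, and let $\gamma:\R^r\to[0,\infty]$ be closed and convex with $\gamma(0)=0$. Starting from $(q_0,v_0)\ne0$, define
\begin{equation}\label{model}
w_k=J(q_{k-1}-v_{k-1})+v_{k-1},\qquad q_k=\prox_\gamma(w_k),\qquad v_k=w_k-q_k .
\end{equation}
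Then
\[
R_N^2\ge\frac{\|q_N-q_{N-1}\|^2+\|v_N-v_{N-1}\|^2}{\|q_0\|^2+\|v_0\|^2},\qquad
\Gamma_N\ge\frac{\gamma^*(v_N)}{\|q_0\|^2+\|v_0\|^2}.
\]
\end{lemma}

\begin{proof}
After dividing $f$ by $t$, we may assume $t=1$. Given $y\in\R^r$ and $\varepsilon>0$, put $\bar p=P(y)$ and $\bar u=y-\bar p$, and choose
\[
B=-I,\qquad b=0,\qquad g(z)=\varepsilon^2\gamma\left(\frac{z-\bar p}{\varepsilon}\right)-\ip{\bar u}{z}.
\]
By \eqref{graph}, there is a saddle point with $Ax^\star=z^\star=\bar p$ and $\lambda^\star=-\bar u$. Write $z^k=\bar p+\varepsilon\tilde q_k$ and $\lambda^k=-\bar u+\varepsilon\tilde v_k$, and start from $(\tilde q_0,\tilde v_0)=(q_0,v_0)$. Then $V^0=\varepsilon^2(\|q_0\|^2+\|v_0\|^2)$, and Algorithm \ref{ADMM} becomes \eqref{model} with $J$ replaced by the map
\[
P_{y,\varepsilon}(d)=\frac{P(y+\varepsilon d)-P(y)}{\varepsilon}.
\]
Moreover $D(\lambda)=-h^*(-\lambda)-g^*(\lambda)$, so
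\begin{equation}\label{gap}
D(\lambda^\star)-D(\lambda^N)=\left[h^*(\bar u-\varepsilon\tilde v_N)-h^*(\bar u)+\varepsilon\ip{\bar p}{\tilde v_N}\right]+\varepsilon^2\gamma^*(\tilde v_N).
\end{equation}
The bracket is nonnegative because $\bar p\in\partial h^*(\bar u)$.

By the definition of $\mathcal J$, there is a sequence of pairs $(y,\varepsilon)$ along which $P_{y,\varepsilon}\to J$ uniformly on bounded sets. Along it $(\tilde q_k,\tilde v_k)\to(q_k,v_k)$ for each $k$. The two bounds follow, the second by lower semicontinuity of $\gamma^*$.
\end{proof}

\section{Worst-case convergence rate}\label{S:rate}

We begin with two lemmas. The first follows the usual pattern for the proximal point method \cite{Guler}, in which a decreasing potential is summed with linearly growing weights. Here there are two candidate potentials, a primal and a dual one, similar in form to the Douglas--Rachford envelope \cite{PSB}. The primal one is useful when $v_k$ is small, and the dual one when $q_k$ is small. We combine them with a weight that depends on the current iterate.

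\begin{lemma}\label{L:sum}
Suppose that \eqref{K} holds with $K\ge1$. Then for every $M\geq1$,
\[
M^2\|s_M\|^2\le\sum_{k=1}^M(2k-1)\|s_k\|^2\le83^2K\|w_1\|^2 .
\]
\end{lemma}

\begin{proof}
Denote the sum by $S^2$ and put $W=\|w_1\|$. Since $\|s_k\|$ is nonincreasing, $k\|s_k\|\le S$ for $k\le M$. After decreasing $M$ if necessary, we may assume $s_M\ne0$, so that $w_k\ne0$ for $k\le M$. Let $\mu_k=\sqrt{K\delta_k}$. By \eqref{K} and \eqref{facts},
\[
\min\{\|q_k\|,\|v_k\|\}\le\mu_k,\qquad\|s_k\|\le\mu_k,\qquad\mu_k\|s_k\|\le\sqrt K\delta_k,\qquad\sum_k\delta_k\le W^2 .
\]
Define
\begin{gather*}
\Phi_k=\psi_k+\ip{s_k}{v_k},\qquad\Phi_k'=\psi_k'+\ip{s_k}{q_k},\\
\chi_k=\frac{\|q_k\|^2}{\|q_k\|^2+\|v_k\|^2},\qquad E_k=\chi_k\Phi_k+(1-\chi_k)\Phi_k' .
\end{gather*}
Both $\chi_k\|v_k\|$ and $(1-\chi_k)\|q_k\|$ are at most $\min\{\|q_k\|,\|v_k\|\}\le\mu_k$. Hence
\begin{equation}\label{Ebd}
-2\mu_k\|s_k\|\le E_k\le\tfrac12\delta_k+2\mu_k\|s_k\|\le\tfrac52\sqrt K\delta_k .
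\end{equation}

We now estimate $E_k-E_{k+1}$ for $k<M$. By \eqref{cyc},
\[
\Phi_k-\Phi_{k+1}\ge\|s_{k+1}\|^2+\ip{s_k-s_{k+1}}{v_k+v_{k+1}}
\ge\|s_{k+1}\|^2-\sqrt{\eta_k}\,\left(2\|v_k\|+\|s_k\|\right).
\]
The same holds for $\Phi'$ with $q$ in place of $v$. Therefore
\begin{equation}\label{Estep}
E_k-E_{k+1}\ge\|s_{k+1}\|^2-5\mu_k\sqrt{\eta_k}-|\chi_k-\chi_{k+1}|\,|\Phi_{k+1}-\Phi_{k+1}'| .
\end{equation}
By \eqref{facts}, $|\psi_{k+1}-\psi'_{k+1}|\le\|s_{k+1}\|\|w_{k+1}\|$. Also $\|q_{k+1}-v_{k+1}\|\le\|w_{k+1}\|$ by \eqref{mon}. Thus
\[
|\Phi_{k+1}-\Phi_{k+1}'|\le2\|s_{k+1}\|\|w_{k+1}\| .
\]
To bound the change of the weight, consider the planar vectors $a=(\|q_k\|,\|v_k\|)$ and $a'=(\|q_{k+1}\|,\|v_{k+1}\|)$. Then $\|a-a'\|\le\|s_k\|$ and
\[
\chi_k-\chi_{k+1}=\frac{(a_1a_2'-a_1'a_2)(a_1a_2'+a_1'a_2)}{\|a\|^2\|a'\|^2}.
\]
The first factor is at most $\|a'\|\|s_k\|$ in absolute value. One coordinate of $a$ is at most $\mu_k$, and the same coordinate of $a'$ is at most $2\mu_k$. So the second factor is at most $3\mu_k\|w_k\|$. Using $\|a\|\ge\|w_k\|/\sqrt2$, $\|a'\|\ge\|w_{k+1}\|/\sqrt2$ and $\delta_k\le2\|w_k\|(\|w_k\|-\|w_{k+1}\|)$, we get
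\[
|\chi_k-\chi_{k+1}|\le\frac{6\sqrt2\,\mu_k\|s_k\|}{\|w_k\|\|w_{k+1}\|}
\le17\sqrt K\,\frac{\|w_k\|-\|w_{k+1}\|}{\|w_{k+1}\|}.
\]
Inequality \eqref{Estep} now gives
\[
\|s_{k+1}\|^2\le E_k-E_{k+1}+5\mu_k\sqrt{\eta_k}+34\sqrt K\|s_{k+1}\|\left(\|w_k\|-\|w_{k+1}\|\right).
\]

Multiply this by $2k$ and sum over $1\le k<M$. The left side is $S^2-\sum_{k\le M}\|s_k\|^2\ge S^2-W^2$. On the right side, \eqref{Ebd} yields
\[
\sum_{k<M}2k(E_k-E_{k+1})=2\sum_{k<M}E_k-2(M-1)E_M\le5\sqrt KW^2+4\sqrt KWS .
\]
Summation by parts gives $\sum_{k<M}k^2\eta_k\le S^2$, so the next term contributes at most $10\sqrt KWS$ by the Cauchy--Schwarz inequality. The last term contributes at most $68\sqrt KWS$, since $k\|s_{k+1}\|\le S$. Altogether
\[
S^2\le6\sqrt KW^2+82\sqrt KWS,
\]
and this forces $S\le83\sqrt KW$.
\end{proof}

The second lemma removes the dependence on $K$ from the leading term. The idea is that a slow run spends almost all of its time moving only one of the variables $q$ and $v$. It then behaves like the proximal point method for a convex function.

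We use another form of \eqref{cyc}. With $\phi_k=\psi_k-\ip{s_k}{v_k}$, it reads
\begin{equation}\label{phi}
\phi_i-\phi_j\ge\ip{s_j}{w_{i+1}-w_{j+1}}-\ip{s_i+s_j}{v_i-v_j}.
\end{equation}
Summing over consecutive indices gives
\begin{equation}\label{phisum}
\phi_i-\phi_j\ge(j-i)\|s_j\|^2-2\|s_i\|\sum_{k=i}^{j-1}\|v_k-v_{k+1}\|,\qquad1\le i\le j .
\end{equation}
Both inequalities also hold for $\phi_k'=\psi_k'-\ip{s_k}{q_k}$, with $q$ in place of $v$.

\begin{lemma}\label{L:one}
For every $K\ge1$ and $\varepsilon\in(0,\frac13)$ there is an $M_0$ such that every run satisfying \eqref{K} has
\[
\|w_1\|\ge(1-3\varepsilon)M\|s_M\|\qquad\text{for all }M\ge M_0 .
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|s_M\|=1$. We may also assume $\|w_1\|\le M$, since otherwise there is nothing to prove. In this proof $M$ is large, and the constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. Let $\mathcal I=\{k_0,\dots,k_1\}$ be the set of integers in $[\varepsilon M,(1-\varepsilon)M]$. By Lemma \ref{L:sum} and \eqref{facts},
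\[
1\le\|s_k\|=O(1),\qquad\mu_k=\sqrt{K\delta_k}=O(\sqrt M)\qquad(k_0\le k\le M),
\qquad\sum_{k\ge k_0}\eta_k=O(1).
\]

\emph{Step 1: the same one of $q_k,v_k$ is small throughout $\mathcal I$.}
Suppose that $\|q_k\|-\|v_k\|$ vanishes at some $k\in\mathcal I$, or changes sign between $k$ and $k+1$. Then its absolute value at $k$ is at most $2\|s_k\|$, and
\[
\|w_k\|\le2\mu_k+2\|s_k\|\le4\mu_k\le4\sqrt{2K\|s_k\|\|w_k\|}.
\]
Hence $\|w_k\|\le32K\|s_k\|=O(1)$. This contradicts $\|w_k\|^2\ge\sum_{j=k}^M\|s_j\|^2\ge\varepsilon M$. By the symmetry between $q$ and $v$, we may therefore assume that
\begin{equation}\label{vsmall}
\|v_k\|\le\mu_k=O(\sqrt M),\qquad k\in\mathcal I .
\end{equation}

\emph{Step 2: the moving variable changes only $O(1)$ times.}
Call $k\in\{k_0,\dots,k_1-1\}$ a $q$-step if $\|q_k-q_{k+1}\|\ge\|v_k-v_{k+1}\|$, and a $v$-step otherwise. By \eqref{K}, the smaller increment is at most $\sqrt{K\eta_k}$. Thus
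\begin{equation}\label{minor}
\sum_{k=k_0}^{k_1-1}\min\{\|q_k-q_{k+1}\|,\|v_k-v_{k+1}\|\}=O(\sqrt M).
\end{equation}
Suppose that the steps $k$ and $k+1$ have different types, and put $\eta=\eta_k+\eta_{k+1}=O(1)$. The vectors $s_k,s_{k+1},s_{k+2}$ differ by $O(\sqrt\eta)$. Up to errors $O(\sqrt\eta)$, one of the two steps changes only $q$ and the other only $v$. Hence
\[
q_k-q_{k+2}=s_k+O(\sqrt\eta),\qquad v_k-v_{k+2}=s_k+O(\sqrt\eta),
\]
while
\[
\delta_{k,k+2}=\|s_k+s_{k+1}\|^2-\|s_{k+1}+s_{k+2}\|^2=O(\sqrt\eta).
\]
Now \eqref{mon} for the pair $(k,k+2)$ gives $2\le2\|s_k\|^2\le O(\sqrt\eta)$. So $\eta$ is bounded below by a positive constant. As $\sum_{k\ge k_0}\eta_k=O(1)$, the type changes $O(1)$ times.

\emph{Step 3: there are $O(\sqrt M)$ $v$-steps.}
Let $i,\dots,j-1$ be consecutive $v$-steps. By \eqref{minor}, $\sum_{k=i}^{j-1}\|q_k-q_{k+1}\|=O(\sqrt M)$. So the $q$-version of \eqref{phisum} gives
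\[
\phi_i'-\phi_j'\ge j-i-O(\sqrt M).
\]
On the other hand, $\|q_i-q_j\|=O(\sqrt M)$, and with \eqref{vsmall} this gives $\|w_{i+1}-w_{j+1}\|\le\|w_i-w_j\|=O(\sqrt M)$. The $q$-version of \eqref{phi} for the pair $(j,i)$ then gives $\phi_j'-\phi_i'\ge-O(\sqrt M)$. Adding the two estimates, we find $j-i=O(\sqrt M)$. By Step 2, the total number of $v$-steps is $O(\sqrt M)$.

\emph{Step 4: conclusion.}
Each $v$-step changes $v$ by $O(1)$. By Step 3 and \eqref{minor}, $\sum_{k=k_0}^{k_1-1}\|v_k-v_{k+1}\|=O(\sqrt M)$. From \eqref{phisum}, \eqref{vsmall} and $\psi_{k_1}\ge0$, we get $\psi_k\ge k_1-k-O(\sqrt M)$ for $k\in\mathcal I$. Therefore
\[
\|w_1\|^2\ge\sum_{k\in\mathcal I}\delta_k\ge2\sum_{k\in\mathcal I}\psi_k\ge(1-2\varepsilon)^2M^2-O(M^{3/2}),
\]
which exceeds $(1-3\varepsilon)^2M^2$ for large $M$.
\end{proof}

Lemmas \ref{L:ineq}, \ref{L:sum} and \ref{L:one} together give the following theorem.

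\begin{theorem}\label{T:up}
If $h$ is pairwise regular, then for every $t>0$,
\[
R_N\le\frac{83\sqrt{1+\kappa}}{N-1}\quad(N\ge2),\qquad\qquad\limsup_{N\to\infty}NR_N\le1 .
\]
\end{theorem}

\begin{remark}
On each individual problem the residual is $o(1/N)$, because $\sum_k(2k-1)\|s_k\|^2$ converges and $\|s_k\|$ is monotone. The same conclusions hold if the second block is pairwise regular instead of the first, since \eqref{K} then follows directly from \eqref{mon}. For $A=-B=I$ and $b=0$, the sequence $\{w_k\}$ is the Douglas--Rachford sequence for $f+g$. In particular, the $o(1/N)$ residual rate of \cite[Theorem 3.3]{DY2} holds for all step lengths.
\end{remark}

The constant one in Theorem \ref{T:up} cannot be lowered for any $h$ that fails to be both strongly convex and smooth. To see this we transplant the absolute value example for the proximal point method \cite{THG}, which also underlies the examples in \cite{ZAK}.

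\begin{example}\label{E:line}
Let $M\ge1$ be an integer. If $h$ is not smooth, then $\alpha=0$ by Lemma \ref{L:J}, so $J\xi=0$ for some $J\in\mathcal J$ and some unit vector $\xi$. Let $\gamma$ be the indicator function of the unit ball, and take $(q_0,v_0)=(0,M\xi)$. Then \eqref{model} generates
\[
q_k=\xi,\quad v_k=(M-k)\xi\quad(1\le k\le M),\qquad q_{M+1}=v_{M+1}=0 .
\]
If $h$ is not strongly convex, then $\beta=1$, so $J\xi=\xi$ for some $J\in\mathcal J$ and some unit vector $\xi$. With $\gamma=\|\cdot\|$ and $(q_0,v_0)=(M\xi,0)$, we obtain the same sequences with $q$ and $v$ exchanged. In either case, Lemma \ref{L:loc} with $M=N-1$ gives
\[
R_N\ge\frac1{N-1},\qquad N\ge2 .
\]
\end{example}

For the converse of Theorem \ref{T:up}, we transplant the example of two lines \cite{DY1,AZ}.

\begin{example}\label{E:plane}
Let $\theta\in(0,\pi/2]$ and suppose that $\sigma\le\min\{\sin\theta,\cos\theta\}$. Some $J\in\mathcal J$ has orthonormal eigenvectors $\xi_1,\xi_2$ whose eigenvalues lie in $[1-\sigma,1]$ and $[0,\sigma]$, respectively. We work in the plane that they span. Let $\ell$ be a line through the origin in this plane at angle $\theta$ to $\xi_1$. Let $\Pi$ and $Q$ be the projections onto $\R\xi_1$ and $\ell$, and note that $\|J-\Pi\|\le\sigma$ on the plane.

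Take $\gamma=\iota_\ell$ and $(q_0,v_0)=(\xi_1,0)$. Then $\|w_1\|\ge1-\sigma$, and $w_{k+1}=Tw_k$ with $T=J(2Q-I)+I-Q$. Replacing $J$ by $\Pi$ gives
\[
T_0=\tfrac12\left(I+(2\Pi-I)(2Q-I)\right),\qquad\|T-T_0\|\le\sigma .
\]
The product of the two reflections is a rotation through $2\theta$. Hence $\|T_0d\|=\cos\theta\,\|d\|$ and $\|(I-T_0)d\|=\sin\theta\,\|d\|$ for all $d$ in the plane. The increments of $q$ and $v$ are orthogonal, so the residual at iteration $M+1$ equals $\|T^{M-1}(I-T)w_1\|$. By Lemma \ref{L:loc},
\begin{equation}\label{plane}
R_{M+1}\ge(1-\sigma)(\sin\theta-\sigma)(\cos\theta-\sigma)^{M-1},\qquad M\ge1 .
\end{equation}
\end{example}

The next theorem shows that pairwise regularity is necessary for any improvement on the general bound. It also shows that the dependence on $\kappa$ in Theorem \ref{T:up} has the right order for every $h$.

\begin{theorem}\label{T:low}
For every $h$ and $N\ge2$ we have $R_N\le\omega_{N-1}$. If $h$ is not pairwise regular, then $R_N=\omega_{N-1}$ for all $N\ge2$. If $h$ is pairwise regular, then
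\[
\tfrac1{23}\sqrt{1+\kappa}\ \le\ \sup_{N\ge2}\,(N-1)R_N\ \le\ 83\sqrt{1+\kappa}.
\]
\end{theorem}

\begin{proof}
We use the following known result \cite[Theorem 1]{AZ}; see also \cite{Lieder,GY}. If $U:\R^r\to\R^r$ is nonexpansive, $U(0)=0$ and $w_{k+1}=\frac12(w_k+U(w_k))$, then $\|w_M-w_{M+1}\|\le\omega_M\|w_1\|$. By \eqref{mon}, the map $w_i\mapsto2w_{i+1}-w_i$ is well defined and nonexpansive on $\{0,w_1,w_2,\dots\}$. It extends to $\R^r$ by Kirszbraun's theorem, so $R_{M+1}\le\omega_M$.

If $h$ is not pairwise regular, then $\sigma=0$. With $\sin\theta=1/\sqrt M$, the right side of \eqref{plane} is $\omega_M$.

Now let $\sigma>0$. The upper bound is Theorem \ref{T:up}. Since $1+\kappa\le2/\sigma$ and $16\sqrt2<23$, it suffices to bound the supremum below by $1/(16\sqrt\sigma)$. Lemma \ref{L:loc} with $\gamma=\frac12\|\cdot\|^2$ and $q_0=v_0$ gives $q_k=v_k=2^{-k}q_0$, and thus $R_2\ge\frac14$. This settles the case $\sigma\ge\frac1{16}$.

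For $\sigma<\frac1{16}$, take $M=\lceil1/(4\sigma)\rceil\ge4$ and $\sin\theta=1/\sqrt M$. Then
\[
\sigma\le\frac5{16M}\le\frac5{32}\sin\theta,\qquad(M-1)\sigma\le\frac14,\qquad
\cos\theta\ge\frac{\sqrt3}2,\qquad\cos^{M-1}\theta\ge e^{-1/2}.
\]
By \eqref{plane} and Bernoulli's inequality,
\[
MR_{M+1}\ge\frac{15}{16}\cdot\frac{27}{32}\cdot e^{-1/2}\left(1-\frac1{2\sqrt3}\right)\sqrt M\ge\frac{\sqrt M}3\ge\frac1{6\sqrt\sigma}.\qedhere
\]
\end{proof}

\section{Linear convergence and the classification}\label{S:lin}

It remains to consider functions that are both strongly convex and smooth. The contraction factor below is due to Giselsson and Boyd \cite{GB}, who showed with quadratic examples that it is tight for the class. By Lemma \ref{L:loc}, it is the exact factor for each member of the class.

\begin{proposition}\label{P:lin}
Let $h$ be strongly convex and smooth, with best constants $c$ and $L$, and put $\rho=\max\{\frac t{t+c},\frac L{t+L}\}$. Then $\|w_{i+1}-w_{j+1}\|\le\rho\|w_i-w_j\|$ for all $i,j\in\{1,2,\dots\}\cup\{\star\}$, and
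\[
(1-\rho)\rho^{N-1}\le R_N\le\rho^{N-2},\qquad N\ge2 .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{L:J}, $\rho=\max\{\beta,1-\alpha\}$. So $\|2\bar J-I\|\le2\rho-1$ for $\bar J\in\conv\mathcal J$. In the notation of the proof of Lemma \ref{L:ineq}, relations \eqref{rel} and \eqref{MV} give
\[
2\Delta w^+=\Delta w+\Delta p-\Delta u=\Delta w+(2\bar J-I)(\Delta q-\Delta v).
\]
Since $\|\Delta q-\Delta v\|\le\|\Delta w\|$, the contraction follows. Hence $\|s_{N-1}\|\le\rho^{N-2}\|s_1\|\le\rho^{N-2}\|w_1\|$.

If $\rho=\beta$, choose $J\in\mathcal J$ and a unit vector $\xi$ with $J\xi=\beta\xi$. With $\gamma=0$ and $(q_0,v_0)=(\xi,0)$, recursion \eqref{model} gives $q_k=\rho^k\xi$ and $v_k=0$. If $\rho=1-\alpha$, choose $J\xi=\alpha\xi$, $\gamma=\iota_{\{0\}}$ and $(q_0,v_0)=(0,\xi)$, which gives $q_k=0$ and $v_k=\rho^k\xi$. In both cases Lemma \ref{L:loc} yields the lower bound.
\end{proof}

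Combining Proposition \ref{P:lin}, Theorems \ref{T:up} and \ref{T:low} and Example \ref{E:line}, we obtain our main result.

\begin{theorem}\label{T:main}
For every prescribed block $(f,A)$, exactly one of the following holds, and it holds for all $t>0$.
\begin{enumerate}[(i)]
\item $h$ is strongly convex and smooth. Then $(1-\rho)\rho^{N-1}\le R_N\le\rho^{N-2}$ for $N\ge2$, with $\rho<1$ as in Proposition \ref{P:lin}.
\item $h$ is pairwise regular, but not both strongly convex and smooth. Then $R_N\ge1/(N-1)$ for $N\ge2$, and $\lim_{N\to\infty}NR_N=1$.
\item $h$ is not pairwise regular. Then $R_N=\omega_{N-1}$ for all $N\ge2$.
\end{enumerate}
\end{theorem}

In particular, any gain at a single iteration implies a better rate for all step lengths.

\begin{corollary}
If $R_N<\omega_{N-1}$ for one $N\ge2$ and one step length, then $\limsup_NNR_N\le1$ for every step length. If $R_N<1/(N-1)$ for one $N\ge2$ and one step length, then $R_N$ decays linearly for every step length.
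\end{corollary}

Case (ii) contains many functions that are neither strongly convex nor smooth. For example, \eqref{PR} is implied by the condition $\ip{u-u'}{p-p'}\ge\tau\|u-u'\|\|p-p'\|$ with $\tau>0$, which is studied in the theory of quasiconformal maps \cite{KM}. The next proposition gives some rules for recognizing the cases.

\begin{proposition}\label{P:ex}
\begin{enumerate}[i)]
\item Every closed proper convex function on $\R$ is pairwise regular. So is $\|\cdot\|^\nu$ on $\R^r$ for $1<\nu<\infty$.
\item If $h_1$ and $h_2$ are pairwise regular, then so is $h_1^*$, and so is $h_1+h_2$ provided that $\partial(h_1+h_2)=\partial h_1+\partial h_2$.
\item For $r\ge2$, a separable function $\sum_{i=1}^r\varphi(p_i)$ is pairwise regular if and only if $\varphi$ is strongly convex or smooth.
\end{enumerate}
\end{proposition}

\begin{proof}
i) On $\R$ the left side of \eqref{PR} equals $|u-u'||p-p'|$, so $c=L=1$ works. Now let $r\ge2$ and $C=\max\{\nu-1,1/(\nu-1)\}$. Away from the origin, the Hessian of $\|\cdot\|^\nu$ is positive definite with condition number at most $C$. The same holds for its average $H$ over a segment $[p,p']$ that avoids the origin, and $u-u'=H(p-p')$. Either $H\succeq I$ or $H\preceq CI$, so \eqref{PR} holds with $c=1$ and $L=C$. The remaining pairs follow by continuity.

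ii) Conjugation exchanges $p$ and $u$. For the sum, take constants $c,L$ that are valid for both functions, and write $u=u_1+u_2$ and $u'=u_1'+u_2'$. If one summand satisfies the strong convexity inequality at the given pair, then so does the sum. Otherwise
\[
\ip{u-u'}{p-p'}\ge\tfrac1L\left(\|u_1-u_1'\|^2+\|u_2-u_2'\|^2\right)\ge\tfrac1{2L}\|u-u'\|^2 .
\]

iii) Here $\mathcal J$ consists of all diagonal matrices whose entries belong to the corresponding set for $\varphi$. So $\sigma=1-(\beta-\alpha)$, which vanishes exactly when $\alpha=0$ and $\beta=1$. Now apply Lemma \ref{L:J}.
\end{proof}

For instance, let $A=I$. A smooth convex loss with the cubic regularizer $\|x\|^3$ belongs to case (ii). So does $\sum_i\|x-a_i\|^\nu$ for $1<\nu<\infty$, $\nu\ne2$. For $r\ge2$, case (iii) contains $\|x\|_1$, the powers $\|x\|_\nu^\nu$ with $1<\nu<\infty$, $\nu\ne2$, the negative entropy, and the indicator function of the nonnegative orthant. It also contains the Euclidean norm, because $P'(y)$ then has the eigenvalues $1$ and $1-1/(t\|y\|)$ for $\|y\|>1/t$.

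\section{Convergence rate of the dual objective value}\label{S:dual}

For the residuals, strong convexity is only one of several ways to obtain the rate in Theorem \ref{T:ZAK}. For the dual objective value it is necessary.

\begin{theorem}\label{T:dual}
For every prescribed block $(f,A)$, exactly one of the following holds, and it holds for all $t>0$.
\begin{enumerate}[(i)]
\item $h$ is $c$-strongly convex and smooth. Then $\Gamma_N\le\left(3+\frac t{2c}\right)\rho^{2N-2}$ for $N\ge1$.
\item $h$ is strongly convex and not smooth. Then $\Gamma_N\ge1/(4N)$ for $N\ge1$, and $\lim_{N\to\infty}N\Gamma_N=\frac14$.
\item $h$ is not strongly convex. Then $\Gamma_N=\infty$ for every $N\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (iii), where we may assume $t=1$. Suppose that $\Gamma_N<\infty$. Use the problem from the proof of Lemma \ref{L:loc} with arbitrary $y$, $\varepsilon=1$, $\gamma=\frac12\|\cdot\|^2$ and $q_0=v_0=-2^Nd$, where $d\neq0$. Since $P_{y,1}(0)=0$, the iterates are $\tilde q_k=\tilde v_k=-2^{N-k}d$. By \eqref{gap}, with $C=2\cdot4^N\Gamma_N+1$,
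\[
h^*(\bar u+d)\le h^*(\bar u)+\ip{\bar p}{d}+C\|d\|^2\qquad\text{for all }d\in\R^r\text{ and }\bar u\in\partial h(\bar p).
\]
Taking conjugates gives $h(p)\ge h(\bar p)+\ip{\bar u}{p-\bar p}+\frac1{4C}\|p-\bar p\|^2$ for all $p$. So $h$ is strongly convex, which proves (iii).

Now let $h$ be $c$-strongly convex. Normalize as in Section \ref{S:pep}, and write $\bar c=c/t$ for the modulus after normalization. Then $h^*$ is $1/\bar c$-smooth, $\nabla h^*(u_N)=p_N$ and $-v_N=u_N-s_N$. Hence
\begin{equation}\label{dgap}
D(\lambda^\star)-D(\lambda^N)=h^*(-v_N)+g^*(-B^Tv_N)\le\psi_N'-\ip{p_N}{s_N}+\tfrac1{2\bar c}\|s_N\|^2 .
\end{equation}
Since $p_N=q_N-s_N$, the right side is at most $(3+\frac1{2\bar c})\|w_N\|^2$ by \eqref{facts}. Thus (i) follows from Proposition \ref{P:lin}.

For the lower bound in (ii), take the first construction of Example \ref{E:line} with $M=2N$. There $\gamma^*=\|\cdot\|$ and $v_N=N\xi$, so Lemma \ref{L:loc} gives $\Gamma_N\ge N/(2N)^2$.

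For the upper bound in (ii), we may assume $V^0=1$ by homogeneity. Since $\bar c\|\Delta p\|^2\le\ip{\Delta p}{\Delta u}$, the argument for \eqref{K} now gives $\|q_i-q_j\|^2\le K\delta_{ij}$ with $K=1+1/\bar c$. Fix $\varepsilon\in(0,1)$, and put $k_0=\lceil\varepsilon N\rceil$ and $l=N-k_0$. The constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. For $k\ge k_0$, Lemma \ref{L:sum} and \eqref{facts} give
\[
\|s_k\|=O(N^{-1}),\qquad\|q_k\|=O(N^{-1/2}),\qquad
\sum_{j=k_0}^{N-1}\|q_j-q_{j+1}\|\le\sqrt{KN}\,\|s_{k_0}\|=O(N^{-1/2}).
\]
By the $q$-version of \eqref{phisum},
\[
\psi_k'\ge\psi_N'+(N-k)\|s_N\|^2-O(N^{-3/2}),\qquad k_0\le k\le N .
\]
Therefore
\begin{align*}
1\ge\|w_{N+1}\|^2+2\sum_{k=k_0}^{N-1}\psi_k'
&\ge\|w_{N+1}\|^2+l^2\|s_N\|^2+2l\psi_N'-O(N^{-1/2})\\
&\ge4l\psi_N'-O(N^{-1/2}),
\end{align*}
where the last step uses $\psi_N'\le\ip{s_N}{w_{N+1}}$. The right side of \eqref{dgap} is $\psi_N'+O(N^{-3/2})$. Hence $\limsup_NN\Gamma_N\le1/(4(1-\varepsilon))$, and we let $\varepsilon\to0$.
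\end{proof}

Together with Theorem \ref{T:ZAK}, this shows that the choice of $f$ in the examples of \cite{ZAK} is immaterial for the dual objective value. If $f-\frac c2\|\cdot\|_A^2$ is convex, $t\le c$ and $N\ge4$, then $\Gamma_N=1/(4N)$ exactly for every such $f$ whose function $h$ is not smooth.

\section*{Concluding remarks}

Once the first block is prescribed, the worst-case residual of ADMM is determined by the eigenvalues of the Jacobians of its proximal map. The rate is linear if these eigenvalues stay away from both $0$ and $1$. It is $1/N$ if they approach $0$ or $1$, but never both at the same point. Otherwise it is the rate of a general firmly nonexpansive iteration. These are worst-case statements: the second block and the solution used in the lower bounds depend on $N$, and an individual problem may converge faster.

In case (ii) of Theorem \ref{T:main} we have determined $R_N$ only up to a factor $1+o(1)$. By Theorem \ref{T:low}, the equality $R_N=1/(N-1)$ cannot hold for all $N$ when $\kappa$ is large. We do not know whether it holds for all sufficiently large $N$. We made no attempt to optimize the constants $23$ and $83$.

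\begin{thebibliography}{99}

\bibitem{AZ} Abbaszadehpeivasti, H., Zamani, M.: On the convergence rate of the Douglas--Rachford splitting algorithm. arXiv:2509.06676 (2025)

\bibitem{Boyd} Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J.: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. \textbf{3}, 1--122 (2011)

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)

\bibitem{DY1} Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115--163. Springer (2016)

\bibitem{DY2} Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. Math. Oper. Res. \textbf{42}, 783--805 (2017). Numbering as in arXiv:1407.5210

\bibitem{DT} Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. \textbf{145}, 451--482 (2014)

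\bibitem{EB} Eckstein, J., Bertsekas, D.P.: On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. \textbf{55}, 293--318 (1992)

\bibitem{GM} Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. \textbf{2}, 17--40 (1976)

\bibitem{GB} Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. IEEE Trans. Automat. Control \textbf{62}, 532--544 (2017)

\bibitem{GlM} Glowinski, R., Marroco, A.: Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. RAIRO Anal. Num\'er. \textbf{9}, 41--76 (1975)

\bibitem{GY} Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. \textbf{30}, 1905--1921 (2020)

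\bibitem{Guler} G\"uler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. \textbf{29}, 403--419 (1991)

\bibitem{KM} Kovalev, L.V., Maldonado, D.: Mappings with convex potentials and the quasiconformal Jacobian problem. Illinois J. Math. \textbf{49}, 1039--1060 (2005)

\bibitem{Lieder} Lieder, F.: Projection based methods for conic linear programming: optimal first order complexities and norm constrained quasi Newton methods. Ph.D. thesis, Heinrich-Heine-Universit\"at D\"usseldorf (2018)

\bibitem{LH} Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas--Rachford splitting. arXiv:2612.01305 (2026)

\bibitem{PSB} Patrinos, P., Stella, L., Bemporad, A.: Douglas--Rachford splitting: complexity estimates and accelerated variants. arXiv:1407.6723 (2014)

\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

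\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. \textbf{27}, 1283--1313 (2017)

\bibitem{ZAK} Zamani, M., Abbaszadehpeivasti, H., de Klerk, E.: The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865 (2022)

\end{thebibliography}

\end{document}
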